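# The Price of Backtracking: Quadratically Many Lasso Paths under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backtracking (Shah, 2016) searches for interactions by enlarging the design whenever a new main effect enters the Lasso path, and then returning to the start of the path. Its guarantees cover situations where no noise variable enters early, so that a signal with $s$ terms needs at most $s$ paths. We determine the worst case when this is no longer assumed. Suppose the main effects and pairwise interactions satisfy a restricted isometry condition of order $8s$ with a small absolute constant. Suppose also that each interacting main effect dominates the noise and the $\ell_2$-norm of the interaction coefficients. Then the worst-case number of paths is $s^2$, up to logarithmic factors.

The lower bound uses a random design that meets every assumption of Shah's random design theorem except joint normality. In this example both the ordinary Lasso and a variant of Backtracking that never goes back find the interacting variables without selecting any noise variable. The example has exponentially spread coefficients. When their ratios are polynomially bounded, we show that the worst-case exponent lies between $4/3$ and $3/2$.

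## 1 Introduction

Many methods for finding interactions in high-dimensional data are built on the Lasso. For a centred response $\mathbf Y\in\mathbb R^n$ and a set $C$ of candidate variables, it computes

$$\hat\beta(\lambda,C)=\operatorname*{arg\,min}_{\beta}\Big\{\tfrac1{2n}\|\mathbf Y-\mathbf X_C\beta\|_2^2+\lambda\|\beta\|_1\Big\}.$$

With $p$ main effects it is usually too expensive to put all $p(p-1)/2$ products into $C$. The Backtracking method of Shah (2016) lets $C$ grow. Whenever a new main effect becomes active, its products with all previously active main effects are added, and the path is traced again from the top.

Shah shows that for a signal with $s$ terms, at most $s$ paths are needed before all true interactions are candidates. His conditions keep noise variables out altogether, and they leave two questions open.

1. For normal designs, the irrepresentable condition involves only main effects. How badly can the conclusion fail without normality?
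2. A single Lasso fit selects $O(s)$ variables under eigenvalue conditions alone. Does Backtracking finish after $O(s)$ paths under such conditions?

We answer both with a design on which nearly $s^2$ paths, and so nearly $s^4$ candidate interactions, are generated before the only true interaction is reached. We also prove that the exponent 2 is the worst possible under restricted isometry, provided the interacting main effects are strong enough (conditions B1–B3 in Section 4.2).

### 1.1 Related Work

The closest results are Theorems 1 and 2 of Shah (2016). Hao and Zhang (2014) analyse forward selection with a growing set of interactions. Hao, Feng and Zhang (2018) prove consistency of main effect selection by the two-stage Lasso under an irrepresentable condition. They also propose RAMP, which updates the candidates along the path without revisiting larger values of $\lambda$.

Without irrepresentability, Zhang and Huang (2008) show that sparse eigenvalue conditions keep each Lasso active set of size $O(s)$; see also Belloni and Chernozhukov (2013) and Foucart, Tadmor and Zhong (2020). Part (i) of our Lemma 4 is a version of this known fact. Zhang (2011) shows that orthogonal matching pursuit needs $O(s)$ steps under restricted isometry. Mairal and Yu (2012) construct single Lasso paths with exponentially many segments.

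The cost of Backtracking depends on a different quantity: the union of the active sets over both $\lambda$ and an increasing sequence of designs. We are not aware of earlier bounds on it under eigenvalue conditions.

### 1.2 Outline of the Idea

Backtracking explores a two-parameter family of fits, indexed by the candidate set and by $\lambda$. In our example each parameter passes through nearly $s$ distinguishable values. Spurious interactions among signal variables combine the two non-linearly, so that each pair of values activates its own noise variable. Returning to the top of the path makes the algorithm visit every pair.

For the upper bound we cover the family of fits by small balls. The difficulty is that the values of $\lambda$ at which the fit moves quickly shift as candidates are added. A shift must be paid for by a fall in the optimal Lasso objective. We keep account of these payments using a potential function on a tree of rectangles.

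### 1.3 Organisation of the Paper

Section 2 gives a small example, and Section 3 specifies the algorithm. The results are stated in Section 4 and discussed in Section 5. The construction and all proofs are in the appendices.

## 2 Motivation

We work here with population inner products. Let $e_1,\dots,e_{100},\pi,f$ be independent standard normals, let $\xi$ be an independent random sign, and put

$$W=0.8\pi+0.06\sum_je_j,\qquad V=0.6\pi+0.8f.$$

The signal variables are $\xi$ and the $e_j$, with very large positive coefficients, and $\xi W$, with a small one. The noise variable $V$ is uncorrelated with all of them, so it never enters the path for main effects.

When $\xi W$ finally enters, its product with $\xi$, which is $W$, becomes a candidate. Let $\theta$ be the residual divided by $\lambda$ on the new path. Wherever all $e_j$ have positive coefficients, the KKT conditions give $\mathbb E(e_j\theta)=1$ and $\mathbb E(W\theta)\le1$. Hence $\mathbb E(\pi\theta)\le-6.25$. If $V$ were inactive we would have $\mathbb E(f\theta)=0$, and so $\mathbb E(V\theta)\le-3.75$, which is impossible.

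Thus a spurious interaction found late can force a noise variable into an early part of the path. Using a random sign to prescribe the product of two predictors is a device from the example in Shah (2016). The remaining task is to make each such interaction bring in nearly $s$ new noise variables while keeping the design almost orthonormal on sparse vectors.

## 3 Backtracking with the Lasso

Let $C_1$ be the set of main effects. Write $\mathcal I(A)$ for the set of pairs from $A\subseteq C_1$, and $C^{\rm all}=C_1\cup\mathcal I(C_1)$. Following Shah, we centre the main effects and scale them to norm $\sqrt n$, and then standardise their products in the same way. Let $\mathbf X$ contain all these columns and put $\hat\Sigma=\mathbf X^T\mathbf X/n$. The model is

$$\mathbf Y=\mu^*\mathbf 1+\mathbf X_{S^*}\beta^*_{S^*}+\varepsilon .$$

Here $S^*=S_1^*\cup S_2^*$ consists of main effects and at least one interaction. The set $I^*$ of main effects that occur in true interactions lies in $S_1^*$. We write

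$$s=|S^*|,\qquad s_1=|S_1^*|,\qquad \beta_{\min}=\min_{j\in I^*}|\beta_j^*|,\qquad R=\|\beta^*\|_\infty/\beta_{\min}.$$

As in Shah's theory, we study his Algorithm 1 with complete solution paths and pairwise interactions. We call $t=1/\lambda$ *time*.

**Algorithm.** Begin with $k=1$ and an empty ever active set $A$.

1. Follow the Lasso path $P_k$ for the candidates $C_k$ from time 0, adding to $A$ each main effect that becomes active. Stop as soon as $\mathcal I(A)\not\subseteq C_k$. Variables that enter simultaneously are added together.
2. Set $A_{k+1}=A$ and $C_{k+1}=C_1\cup\mathcal I(A)$. Increase $k$ and repeat.

Let $k^*$ be the first index with $C_{k^*}\supseteq S^*$. Any limit $T$ on the number of paths must be at least $k^*$ if the true model is to be fitted. Note that $k^*\le|A_{k^*}|$.

The *forward variant* is the same algorithm, except that $P_{k+1}$ is followed only from the time at which $P_k$ stopped.

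## 4 Theoretical Properties

### 4.1 Random Design

Suppose that before standardisation the rows of the main effect matrix are i.i.d. with covariance $\Sigma$. Suppose the errors are i.i.d. $N(0,\sigma^2)$ and independent of the design. Shah's assumptions A1–A5 amount to the following.

- The eigenvalues of $\Sigma_{S_1^*,S_1^*}$ stay away from 0 and $\infty$, and $\|\beta^*_{S_2^*}\|_2$ is bounded.
- The rows of $\Sigma_{C_1\setminus S_1^*,S_1^*}\Sigma_{S_1^*,S_1^*}^{-1}$ have $\ell_1$-norm at most a constant below 1.
- Both $s_1^4\log(p)/n$ and $s_1^8\log^2(s_1)/n$ tend to 0.
- $s_1(\sigma\sqrt{\log p}+\sqrt{s_1+\log p})n^{-1/2}+\sqrt{s_1^3\log s_1}\,n^{-1/3}=o(\beta_{\min})$.

For jointly normal rows, his Theorem 1 then gives $k^*\le s_1$ with probability tending to 1.

**Theorem 1.** *Let $s\to\infty$, with $n\ge s^9$, $s^2\le p\le e^{\sqrt s}$, $\sigma\le1$ and $1\le\ell\le s$. There are a row distribution and a signal with $s$ terms for which A1–A5 hold. The signal has one interaction, its non-zero coefficients lie in $[1,se^\ell]$, and every noise main effect is uncorrelated with every signal main effect. With probability tending to 1:*

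*(i) conditions B1–B3 below hold;*

*(ii) if $P_1$ is continued, all signal main effects are active before any noise variable enters;*

*(iii) the forward variant reaches a candidate set containing $S^*$ without activating any noise main effect;*

*(iv) Backtracking has*
$$k^*\ge s^{4/3}\ell^{2/3}/(\log s)^{100}.$$

Taking $\ell=s$ gives nearly $s^2$ paths. Taking $\ell=1$ gives nearly $s^{4/3}$ paths, with all coefficients within a factor $3s$ of each other. Two predictors in the example are binary, and each of the others is marginally standard normal.

### 4.2 Fixed Design

Fix $\delta=10^{-6}$, a value we have not tried to optimise. We use three deterministic conditions.

- **B1.** $\|\hat\Sigma_{U,U}-I\|_{\rm op}\le\delta$ for all $U\subseteq C^{\rm all}$ with $|U|\le8s$.
- **B2.** $\|\beta^*_{S_2^*}\|_2\le\beta_{\min}$.
- **B3.** $\|\mathbf X^T\varepsilon\|_\infty/n\le\delta\beta_{\min}/(2\sqrt s)$.

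B1 is the restricted isometry property of Candès and Tao (2005). B2 prevents omitted interactions from concealing the interacting main effects. For normal errors and $p\to\infty$, B3 holds with probability tending to 1 if $\sigma\sqrt{s\log(p)/n}=o(\beta_{\min})$. No irrepresentable condition is imposed.

**Theorem 2.** *Under B1–B3, Backtracking reaches a candidate set containing $S^*$, and for an absolute constant $c$,*
$$k^*\le|A_{k^*}|\le c\min\big\{s^2\log^4s,\ \ s^{3/2}\log^2(s)\log(sR)\big\}.$$

The count in the proof uses only that the candidate sets increase. It therefore also bounds the number of variables activated, over the same range of $\lambda$, by any other rule for adding pairwise interactions.

Combining the two theorems identifies the exponent.

**Corollary 3.** *Let $T(s)$ be the largest value of $k^*$ over all problems with $|S^*|=s$ that satisfy B1–B3. For all large $s$,*
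$$s^2/(\log s)^{100}\le T(s)\le cs^2\log^4s .$$

For comparison, Lemma 4 shows that under B1–B3 a single fit of the main effects at $\lambda=\beta_{\min}/(2\sqrt s)$ selects all of $I^*$, and at most $2s$ variables in total. With this tuning, the two-stage Lasso needs $O(s^2)$ candidate interactions. Backtracking needs $s^{4+o(1)}$ in the worst case.

## 5 Discussion

Going back along the path allows a new interaction to correct earlier decisions. Theorem 1 shows that it also allows a spurious interaction to spoil decisions that were already correct. Without normality, Shah's conditions on the main effects do not prevent this, even when restricted isometry of the full design is added. Theorem 2 limits the damage to a factor of $s$, apart from logarithms.

These are worst-case results. The logarithmic factors in the example are large, so it says little about behaviour at moderate $s$. We have not determined the exponent for polynomially bounded $R$, which lies in $[4/3,3/2]$. We also do not know whether the exponent 2 persists when B1 is weakened to an arbitrary bound on the sparse condition number.

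## Appendix A. Construction of the Design in Theorem 1

In the appendices, $\|\cdot\|$ is the Euclidean or operator norm. Set

$$H=\lceil\log^6s\rceil,\quad N=\lfloor s/(2H^8)\rfloor,\quad M=NH^8,\quad G=NH^7,\quad B=1+H^3,\quad \epsilon=H/\sqrt G,$$

$$L=\lceil N(\ell/s)^{2/3}\rceil,\quad h=\sqrt{L/N},\quad m=\lceil H^6/h^2\rceil,\quad t_i=\tfrac14(1+h)^{i-L-1}\quad(1\le i\le L+1).$$

For large $s$ we have $h\le1$ and $Lh\le\ell$.

**Sign vectors.** We use a theorem of Rudelson and Vershynin (2008), in the form given by Foucart and Rauhut (2013, Theorem 12.31). Evaluate $Q$ orthonormal functions, each bounded by 1, at $G$ independent random points, and divide by $\sqrt G$. With probability tending to 1 as $Q\to\infty$, every set of at most $c_0G/\log^4Q$ of the resulting vectors has Gram matrix within $1/2$ of the identity. Here $c_0>0$ is absolute.

Apply this to independent signs, and use Hoeffding's inequality with a union bound. We can then fix $a_1,\dots,a_L,c_1,\dots,c_N\in\{\pm1\}^G$ with two properties.

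- **(S1)** Any collection of at most $c_1G/\log^4s$ of the vectors $\mathbf 1$, $a_i$, $c_l$, $a_i\circ c_l$ forms a matrix of norm $O(\sqrt G)$. Here $\circ$ is the entrywise product, and in this bound $c_1$ denotes a positive absolute constant.
- **(S2)** Every entrywise product of between one and five distinct vectors among the $a_i$ and $c_l$ has average $O(\sqrt{\log(s)/G})$.

Extend the two lists by the vectors $a_{L+1}=c_0=-\mathbf 1$. Let $a(t)$ be the piecewise linear function with $a(0)=0$ and $a(t_i)=a_i$, constant after $t_{L+1}=1/4$. Then

$$a(t)=\sum_{i=1}^{L+1}\min(t/t_i,1)\,d_i,$$

where $d_i$ is $t_i$ times the fall in slope at $t_i$. Each $d_i$ is a combination of $a_i$ and its neighbours with coefficients $O(1/h)$. So by (S1), the matrix with columns $d_i$ has norm $O(\sqrt G/h)$.

**Linear forms.** Take the following independent standard normals:

- $e_1,\dots,e_M$, with average $\bar e$;
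- $L+1$ groups of $m$ *clocks*, the $i$th group having average $\bar x_i$;
- $\pi_l$, $f_g$ and $f_{il}$, for $l\le N$, $g\le G$ and $i\le L$.

Define *switches* $W_l$, *gates* $F_g$ and *decoys* $V_{il}$ by

$$\begin{aligned}
W_l&=\omega\pi_l+B\bar e,\\
F_g&=\omega_gf_g+(1-\epsilon)\bar e+\epsilon\sum_id_{ig}\bar x_i-\epsilon\omega H^{-3}\sum_l(c_{lg}-c_{l-1,g})\pi_l,\\
V_{il}&=\omega_{il}f_{il}-\frac4{\epsilon G}\sum_ga_{ig}c_{lg}\,\omega_gf_g .
\end{aligned}$$

The positive constants $\omega,\omega_g,\omega_{il}$ are chosen to give unit variances. The bounds in the proof of Lemma 7 show that they are all $1-o(1)$.

**Predictors.** Let $\xi_1,\xi_2$ be independent random signs, independent of the normals, and put $\beta_0=s(1+h)^L$. The main effects are as follows.

| Main effects | Coefficient |
|---|---|
| $\xi_1$, $\xi_2$, all $e_j$, all $\xi_2F_g$ | $\beta_0$ |
| clocks in group $i$ | $1/t_i$ |
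| *triggers* $\xi_1W_l$ | $3-l/N$ |
| two further independent standard normals, numbered 1 and 2 | $1$ |
| decoys $V_{il}$ | $0$ |

The only true interaction is $\{1,2\}$, with coefficient 1. The table contains $s/2+o(s)$ signal variables. We add independent standard normals with coefficient $\beta_0$ until $|S^*|=s$, and then with coefficient 0 until there are $p$ main effects.

The switches and gates are spurious interactions between signal variables, since $W_l=\xi_1\cdot\xi_1W_l$ and $F_g=\xi_2\cdot\xi_2F_g$.

## Appendix B. Proof of Theorem 2

Rescale the response so that $\beta_{\min}=1$. Write $\beta=\beta^*$ and $\nu=\mathbf X^T\varepsilon/n$. A *state* is a pair $P=(C,t)$ with $C_1\subseteq C\subseteq C^{\rm all}$ and $0\le t\le4\sqrt s$.

The scaled solution $b=t\hat\beta(1/t,C)$ minimises

$$\tfrac12w^T\hat\Sigma w+t\nu^Tw+\|b\|_1,\qquad w=t\beta-b,\tag{1}$$

over vectors supported on $C$. Define

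$$z=\hat\Sigma w+t\nu,\qquad q=z-w,\qquad u=b+z=t\beta+q .$$

Let $[x]$ denote $x$ clipped to $[-1,1]$. The KKT conditions say that $z_v=[u_v]$ for $v\in C$. Thus a candidate is active exactly when $|u_v|>1$. Moreover

$$w_v=\phi_v(t,q_v),\qquad \phi_v(t,x)=\begin{cases}[t\beta_v+x]-x,&v\in C,\\ t\beta_v,&v\notin C.\end{cases}\tag{2}$$

Each $\phi_v$ is 1-Lipschitz in $x$ and $|\beta_v|$-Lipschitz in $t$. We measure distances between states by

$$d(P,P')=\|w-w'\|+|t-t'|.$$

**Lemma 4.** *Assume B1–B3.*

*(i) At every state the solution is unique, $\|w\|\le6\sqrt s$, and $\|q_U\|\le\sqrt s$ whenever $|U|\le4s$. At most $s$ variables outside $S^*$ have $|u_v|\ge1$.*

*(ii) For any two states and $|U|\le4s$, we have $\|q_U-q_U'\|\le\delta\,d(P,P')$.*

*(iii) If $P$ and $P'$ have the same candidates and $\bar P$ is any state, then*

$$\|w-w'\|\le\big\|\big([t\beta_j+\bar q_j]-[t'\beta_j+\bar q_j]\big)_{j\in S_1^*}\big\|+|t-t'|+\delta\{d(P,\bar P)+d(P',\bar P)\}.\tag{3}$$

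*Proof.* First restrict the candidates to a set $C'$ with $S^*\cap C\subseteq C'\subseteq C$ and $|C'|\le3s$. Then $w$ has at most $4s$ non-zero entries. So B1 and B3 give $\|q_U\|\le\delta(\|w\|+t)$ for $|U|\le4s$. By (2) and B2,

$$\|w\|\le\sqrt s+t+\delta(\|w\|+t).$$

This gives the two norm bounds in (i) for the restricted problem. The count follows because $u_v=q_v$ outside $S^*$.

Now choose $C'$ with the smallest optimal value. Its solution remains optimal when $C'$ is replaced by the union of its support, $S^*\cap C$ and any one further candidate, since this set has at most $2s+1$ elements. The solution therefore satisfies the KKT conditions on all of $C$. All solutions share the same $z$, and the candidates with $|z_v|=1$ are linearly independent by B1. This proves uniqueness.

By (i), $w-w'$ has at most $3s$ non-zero entries, so (ii) follows from B1 and B3. For (iii), apply (2) on the support of $w-w'$. Replace $q$ and $q'$ by $\bar q$ using (ii), and bound the coordinates in $S_2^*$ using B2. ∎

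Now fix any increasing sequence $C_1\subseteq\dots\subseteq C_T$, and write $(k,t)$ for the state $(C_k,t)$. For $k\le l$, let $\Delta_{kl}(t)$ be four times the fall in the minimum of (1) from $C_k$ to $C_l$. This quantity is non-negative and additive over consecutive ranges of indices.

**Lemma 5.** *We have*

$$\|w(k,t)-w(l,t)\|^2\le\Delta_{kl}(t)\le100s.\tag{4}$$

*If $|t-t'|\le\delta r$ and $\|w(i,t)-w(i,t')\|\le r$ for some $k\le i\le l$, then*

$$\Delta_{kl}(t')\le9\Delta_{kl}(t)+50\delta^2r^2.\tag{5}$$

*Proof.* Changing $b$ by a vector $x$ changes (1) by

$$\tfrac12x^T\hat\Sigma x-z^Tx+\|b+x\|_1-\|b\|_1.\tag{6}$$

Starting from the solution at $(l,t)$, the KKT conditions and B1 give the first inequality in (4).

For $v\in C_l\setminus C_k$, let $\kappa_v(t)=(|u_v(k,t)|-1)_+$ be the amount by which the KKT condition is violated at $(k,t)$. Start (6) from that state. With $x$ the difference of the two solutions, (6) is at least

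$$\tfrac14\|x\|^2-\|\kappa\|\|x\|\ge-\|\kappa\|^2.$$

With $x_v=\operatorname{sgn}(z_v)\kappa_v$, which has at most $2s$ non-zero entries, (6) is at most $-\|\kappa\|^2/4$. Hence

$$\|\kappa(t)\|^2\le\Delta_{kl}(t)\le4\|\kappa(t)\|^2 .$$

B2 and Lemma 4(i) give $\|\kappa(t)\|\le t+\sqrt s\le5\sqrt s$, which completes (4).

By B2, Lemma 4(ii) and (4),

$$\|\kappa(t)-\kappa(t')\|\le|t-t'|+\delta\,d\{(k,t),(k,t')\}\le(1+\delta)\delta r+\delta\Big\{r+\sqrt{\Delta_{kl}(t)}+\sqrt{\Delta_{kl}(t')}\Big\}.$$

The last two displays give $\sqrt{\Delta_{kl}(t')}\le2.1\sqrt{\Delta_{kl}(t)}+5\delta r$. Squaring yields (5). ∎

Let $t_*$ be the power of two in $[2\sqrt s,4\sqrt s)$. Let $\mathcal N(\varrho)$ be the least number of balls of radius $\varrho$, centred at states, that cover all $(k,t)$ with $k\le T$ and $t\le t_*$. The next proof is in the spirit of the Bellman function method (Nazarov and Treil, 1996).

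**Lemma 6.** *For $1\le\varrho\le20\sqrt s$, both of the following hold with absolute implied constants:*

$$\mathcal N(\varrho)=O\Big(\frac{s^2\log s}{\varrho^2}+\frac{s^2\log^2s}{\varrho^4}\Big),\qquad \mathcal N(\varrho)=O\Big(\frac{s^{3/2}\log(sR)}{\varrho^3}\Big).$$

*Proof.* Steps 1–5 prove the first bound, and Step 6 proves the second.

*Step 1: time ranges.* Put $\Lambda=100s/\delta$. For each integer $i$ with $2^{i+1}\le t_*$, let

$$J_i=[2^i,2^{i+1}],\qquad S(i)=\{j\in S_1^*:\Lambda^{-1}\le2^i|\beta_j|\le\Lambda\}.$$

Retain only those $i$ with $S(i)\ne\emptyset$. We have $\sum_i|S(i)|=O(s\log s)$.

Within $J_i$, variables outside $S(i)$ contribute at most $\delta/100$ to the first term on the right of (3). Indeed, those with larger coefficients are clipped throughout, since $|\bar q_j|\le\sqrt s$. Those with smaller coefficients each move by at most $1/\Lambda$. Taking $\bar P=P$ in (3), we see that on any one path $w$ varies over $J_i$ by at most

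$$r_i=4\sqrt{|S(i)|}+2^i/\delta.$$

Note that $\sum_ir_i^2=O(s\log s)$.

Since some $|\beta_j|$ equals 1, the retained ranges cover $[2/\Lambda,t_*]$. Suppose $t$ is not covered, and let $t'\le2/\Lambda$ be the next covered time. Every $j\in S_1^*$ then has $t'|\beta_j|\le2/\Lambda$ or $t|\beta_j|\ge\Lambda$. So (3) gives $d\{(k,t),(k,t')\}\le1/2$. It therefore suffices to cover the states in retained ranges by sets of diameter at most $\varrho/2$.

*Step 2: cells.* Define an artificial final fall $\Delta_{T,T+1}=(4+2/\delta)^2s$. For an interval $K\subseteq[1,T+1)$ of real numbers, put

$$g_K(t)=\int_K\Delta_{\lfloor x\rfloor,\lfloor x\rfloor+1}(t)\,dx .$$

This is additive in $K$, and is $O(s)$ by (4).

A *cell* is a triple $Q=(K,J,r)$, where $K$ contains an integer and $J$ is a time interval, such that:

- (a) $|J|\le\delta r$, and for each integer $k\in K$, $w(k,\cdot)$ varies over $J$ by at most $r$;
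- (b) $r^2/20\le g_K(t)\le10r^2$ for all $t\in J$.

Its states are the $(k,t)$ with $k\in K$ an integer and $t\in J$. By (4) they form a set of diameter at most $5r$. Choose one of them as a base state, and call its $q$-vector $q^Q$.

Suppose that $(K,J,r)$ satisfies (a) and the lower bound in (b). We claim that $K$ can be partitioned into finitely many intervals, so that those containing an integer give cells with the same $J$ and $r$.

To see this, consider a subinterval $K'$ whose first and last integers are $k_1$ and $k_2$. Then

$$g_{K'}=\alpha\Delta_{k_1-1,k_1}+\Delta_{k_1k_2}+\alpha'\Delta_{k_2,k_2+1},\qquad \alpha,\alpha'\in[0,1],$$

where the first term is absent if $k_1=1$. Each term satisfies (5), so

$$g_{K'}(t')\le9g_{K'}(t)+r^2/20\qquad(t,t'\in J).$$

Fix $t\in J$. If $g_K(t)\le r^2$, then $(K,J,r)$ is already a cell. Otherwise cut $K$ into pieces with $r^2/2\le g_{K'}(t)\le r^2$. The display gives (b) for each piece containing an integer, which proves the claim.

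*Step 3: refinement.* Fix a retained $i$. Apply the claim to $[1,T+1)$ and $J_i$ with $r=\max(r_i,\varrho/10)$. The artificial fall supplies the lower bound in (b). We obtain $O(s/r^2)$ root cells.

A cell with $r\le\varrho/10$ is a leaf. For any other cell $Q=(K,J,r)$ and $j\in S(i)$, define

$$I_j=\{t\beta_j+q_j^Q:t\in J\},\qquad x_j=|I_j|=|J||\beta_j|,\qquad D_j=|I_j\cap[-1,1]|,$$

and put

$$D^2=\sum_{j\in S(i)}D_j^2+|J|^2/\delta^2,\qquad r'=\min(r,\,D+12\delta r).$$

Apply (3) with $\bar P$ the base state. It shows that each path in the cell varies over $J$ by at most $r'$. Also $|J|\le\delta r'$ and $g_K\ge r'^2/20$. We may therefore apply the claim to each half of $J$ with radius $r'$. The resulting cells are the children of $Q$.

By (b) and additivity, and by Lemma 4(ii), the children $Q'$ satisfy

$$\sum_{Q'}r'^2\le400r^2,\qquad \|(q^{Q'}-q^Q)_{S(i)}\|\le5\delta r.\tag{7}$$

The tree is finite, because $D\to0$ uniformly as $|J|\to0$, after which the radii shrink geometrically. Every leaf has radius at least $\delta\varrho$.

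*Step 4: a potential.* For $x>0$ let

$$\gamma(x)=\min(x,64),\qquad \eta(x)=1+2\sum_{l\ge0}\min(2^{-l}x,1).$$

Then $\eta(x)-\eta(x/2)=2\min(x,1)$, and $\eta(x)\le7+2\log_2x$ for $x\ge1$. For every cell define

$$E(Q)=\int_Jg_K(t)\Big\{\frac{|J|}{\delta^2}+\sum_{j\in S(i)}\gamma(x_j)|\beta_j|\,\mathbb 1\big(|t\beta_j+q_j^Q|\le\eta(x_j)\big)\Big\}\,dt .$$

We claim that

$$\sum_{Q'}E(Q')\le E(Q)-\frac{r^2D^2}{40}+6.4\times10^6\,\delta^2r^4.\tag{8}$$

The contribution of the first term in braces is at least halved on passing to the children. It therefore falls by at least $r^2|J|^2/(40\delta^2)$.

Now fix $j$. Write $x=x_j$, $\alpha=\min(x,1)$ and $\eta_1=\eta(x)-\alpha=\eta(x/2)+\alpha$. In each child, we replace the indicator by $\mathbb 1(|t\beta_j+q^Q_j|\le\eta_1)$ and bound the error. Let $y=q_j^{Q'}-q_j^Q$.

- If $|y|\le\alpha$, the replacement can only increase the integral.
- If $|y|>\alpha$, it omits a set of $|\beta_j|\,dt$-measure at most $|y|$. Since $\gamma(x/2)\le64\alpha$, the loss is at most $10r'^2\cdot64y^2$.

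By (7), these losses sum over $j$ and $Q'$ to at most the last term of (8).

After the replacement, additivity of $g$ shows that the parent's $j$th term exceeds the sum of the children's by at least

$$\frac{r^2}{20}\int_{I_j}\big\{\gamma(x)\mathbb 1(|y|\le\eta(x))-\gamma(x/2)\mathbb 1(|y|\le\eta_1)\big\}\,dy .$$

Here we used (b) and the fact that the integrand is non-negative.

If $x\le64$, the integral is at least $xD_j/2\ge D_j^2/2$. If $x>64$ and $D_j>0$, then $I_j$ meets $[-1,1]$ and has length greater than $2\eta(x)$. It therefore contains one of the unit intervals $\pm[\eta_1,\eta(x)]$, and the integral is at least $64\ge D_j^2/2$. This proves (8).

*Step 5: counting leaves.* By (7) and the definition of $r'$,

$$\sum_{Q'}r'^4\le800r^2D^2+115200\,\delta^2r^4 .$$

Put $\Phi(Q)=r^4+32000E(Q)$. Adding (8) gives

$$\sum_{Q'}\Phi(Q')\le32000E(Q)+10^{12}\delta^2r^4=\Phi(Q).$$

Suppose $r_i>\varrho/10$. There are $O(s/r_i^2)$ roots. Each has $\Phi=O(r_i^4\log s)$, because $x_j\le\Lambda$. Each leaf has $\Phi\ge(\delta\varrho)^4$. So there are $O(sr_i^2\log(s)/\varrho^4)$ leaves.

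If instead $r_i\le\varrho/10$, the $O(s/\varrho^2)$ roots are already leaves. Every leaf has diameter at most $\varrho/2$, so summing over $i$ proves the first bound.

*Step 6: the second bound.* Use (3) with $\bar P=P=(k,t)$ and $t'>t>0$. Only coordinates with $t|\beta_j|\le1+|q_j|$ contribute to the first term, which is therefore at most $2\sqrt s\,(t'-t)/t$. Hence

$$d\{(k,t),(k,t')\}\le11\sqrt s\,(t'-t)/t .$$

Also by (3), all states with $t\le1/(8R\sqrt s)$ are within $1/2$ of $(1,0)$.

For the remaining times take a geometric grid of ratio $1+\varrho/(22\sqrt s)$. It has $O(\sqrt s\log(sR)/\varrho)$ points. At each grid time, (4) splits the states into $O(s/\varrho^2)$ sets of diameter at most $\varrho/2$. ∎

**Proof of Theorem 2.** By Lemma 4(i), every $j\in I^*$ is active at time $t_*$ on every path. So until $I^*\subseteq A$, each path stops before $t_*$ and enlarges $A$. Hence $k^*$ exists. Taking $T=k^*$, each $v\in A_{k^*}\setminus S^*$ has $|q_v|>1$ at some state covered by Lemma 6.

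We count these variables by chaining (Dudley, 1967). Choose the integer $l_1$ with $10\sqrt s\le2^{l_1}<20\sqrt s$. For $0\le l<l_1$ take a minimal net of radius $2^l$. At level $l_1$ use the single state $(1,0)$, where $q=0$. Link each point at level $l$ to a point at level $l+1$ within distance $2^{l+1}$.

Put $\tau_l=1/(2l_1)+\delta2^{l+1}/\sqrt s$, so that $\sum_{l<l_1}\tau_l<1-\delta$. If $|q_v|>1$ at some state, then $|q_v|>1-\delta$ at a point of the finest net. So $q_v$ changes by at least $\tau_l$ along some link at some level $l$.

By Lemma 4(ii) and the second term of $\tau_l$, fewer than $s$ variables change this much along a given link. Applying Lemma 4(ii) to these variables, the first term of $\tau_l$ shows that there are $O(4^l\log^2s)$ of them. Therefore

$$|A_{k^*}|\le s+O(\log^2s)\sum_{l<l_1}4^l\mathcal N(2^l).$$

The two bounds of Lemma 6 complete the proof. ∎

## Appendix C. Proof of Theorem 1

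Let $\Gamma$ be the population correlation matrix of all main effects and pairwise products in Appendix A. All $o(1)$ terms below are uniform.

Before standardisation, each of these variables is a sign factor, one of $1,\xi_1,\xi_2,\xi_1\xi_2$, multiplied by a product of at most two distinct linear forms in the normals. Classify the variables by their sign factor and by the parity of their degree in the normals. The resulting blocks are mutually orthogonal.

**Lemma 7.** *We have $\|\Gamma_{U,U}-I\|=o(1)$ for $|U|\le8s$. With probability tending to 1, all entries of $\hat\Sigma-\Gamma$ and of $\nu$ are at most $s^{-3}$ in absolute value.*

*Proof.* Each linear form is a multiple of its own basis variable plus a remainder. On any set of at most $16s$ forms, the matrices of remainders have the following norms.

- For switches, the norm is at most $B\sqrt{N/M}=O(1/H)$.
- For gates, the part along $\bar e$ has norm at most $\sqrt{G/M}=H^{-1/2}$. By (S1), the parts along the clocks and the $\pi_l$ have norm $O(H^{-2})$.
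- For decoys, split the columns into $O(H\log^4s)$ groups to which (S1) applies. This gives norm $O(H^{-1/2}\log^2s)=o(1)$.

So any $16s$ forms have Gram matrix within $o(1)$ of the identity. This settles the odd blocks, in each of which a form appears at most once.

For the even blocks, recall that if $Z\sim N(0,\Omega)$ and $\Theta$ is symmetric, then $\operatorname{Var}(Z^T\Theta Z)=2\operatorname{tr}(\Theta\Omega\Theta\Omega)$. Hence a combination, with coefficient vector $x$, of at most $8s$ products of distinct forms has variance $(1+o(1))\|x\|^2$. This settles the even block with sign factor 1.

In the other even blocks, the mean of this combination acts as an extra coefficient on the pure sign variable. Each product there pairs forms from two different families, the families being the switches, the gates and all other forms. From the definitions, every such pair has covariance $O(H^{-1}G^{-1/2})$. So the mean is $O(H^{-1}\sqrt{s/G})\|x\|=o(1)\|x\|$. This proves the first assertion.

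For the second, let $\psi$ be a product of at most four predictors. Its $L_r$-norm is $O(r^2)$. The Marcinkiewicz–Zygmund inequality bounds the $L_r$-norm of the error in its sample mean by $O(\sqrt{r/n})\|\psi\|_{L_r}$.

Take $r=\log p$, and apply Markov's inequality and a union bound over the $O(p^4)$ products. With probability tending to 1, all the errors are $O(n^{-1/2}\log^{5/2}p)=o(s^{-3})$. The entries of $\hat\Sigma$ are smooth functions of these sample moments, with denominators bounded away from zero. Finally, normal tail bounds give $\|\nu\|_\infty=O_P(\sqrt{\log(p)/n})$. ∎

We next study the population problem, which is (1) with $\Gamma$ in place of $\hat\Sigma$ and with $\nu=0$. It separates over the blocks, and Lemma 4 applies to it.

**Lemma 8.** *In the population problem, the following hold for every $C\supseteq C_1$ and $t\le2$.*

*(i) Variables 1 and 2 have $u=t$. Noise main effects other than decoys have $u=0$.*

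*(ii) Trigger $l$ has $u=(3-l/N)t+o(1)$. For $t\ge1/4$ this exceeds the value for trigger $l+1$ by at least $1/(5N)$.*

*(iii) Suppose the switches in $C$ are exactly $W_1,\dots,W_l$. If $l=0$ or $t\ge1/4$, then every decoy has $u=o(1)$.*

*(iv) Suppose the switches in $C$ are exactly $W_1,\dots,W_l$ with $l\ge1$, and $C$ contains every gate. Then at each time, all but at most two decoys have $u=o(1)$. At time $t_i$, for $i\le L$, the decoy $V_{il}$ has $u=2+o(1)$.*

*Proof.* The variables in (i) are orthogonal to all other columns, which proves (i).

For (ii), first restrict the block containing the triggers to the triggers themselves. They have common correlation $\chi=B^2/M=O(N^{-1}H^{-2})$, so $q_l=\chi\sum_{l'\ne l}w_{l'}$. Since $|w_l|\le1+|q_l|$, we get $|w_l|\le2$. Hence $q_l=o(1)$ and $|q_l-q_{l+1}|\le4\chi=o(1/N)$.

Every other column in this block has correlation at most $B/M$ with each trigger, so it has $|z|\le2NB/M=o(1)$. The restricted solution is therefore the full solution on the block, and (ii) follows.

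For (iii) and (iv), work in the odd block with sign factor 1, leaving out the variables that are orthogonal to all others. We construct an exact solution for a slightly perturbed response. For $\tau\in[0,1]$ define

$$\zeta=H^{-3}(B\tau-1)_+,\qquad y_g=(1-\epsilon)\tau+\epsilon a_g(t)+\epsilon\zeta(c_{lg}+1),$$

$$v_g=(y_g-1)_+,\qquad y_{i'l'}=\frac4{\epsilon G}\sum_ga_{i'g}c_{l'g}v_g .$$

Then $0\le\zeta\le1$, $y_g>-1$, $0\le v_g\le2\epsilon$ and $|y_{i'l'}|\le8$.

The number $v_g$ is the same function, for every $g$, of $c_{lg}$ and of at most two consecutive signs $a_{ig},a_{i+1,g}$. Expand this function in products of those signs. By (S2), $y_{i'l'}=o(1)$ unless $l'=l$ and $i'\in\{i,i+1\}$.

To choose $\tau$, let

$$\Psi(\tau)=\tau+\frac1M\Big\{\frac{lBH^3\zeta}{\omega^2}+(1-\epsilon)\sum_g\frac{v_g}{\omega_g^2}\Big\}.$$

This function is continuous, with $\Psi(0)=0$ and $\Psi(1)\le2$. If $\Psi(1)\le t\beta_0$, take $\tau=1$. Otherwise take a root of $\Psi(\tau)=t\beta_0$. Since $t_1\beta_0=s/4$, we have $\tau=\zeta=1$ for all $t\ge t_1$.

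The table defines a trial coefficient vector $b^0$ and a vector $\theta^0$. The third column gives the coordinate of $\theta^0$ on each form's own basis variable. Its coordinates on $\pi_{l'}$ for $l'>l$ are zero. The last column follows from the definitions of the forms.

| Form | $b^0$ | Coordinate of $\theta^0$ | Inner product with $\theta^0$ |
|---|---|---|---|
| $e_j$ | $t\beta_0-\Psi(\tau)$ | $\tau$ | $\tau$ |
| clock in group $i$ | $(t/t_i-1)_+$ | $\min(t/t_i,1)$ | $\min(t/t_i,1)$ |
| $W_{l'}$, $l'\le l$ | $H^3\zeta/\omega^2$ | $-H^3\zeta/\omega$ | $\min(B\tau,1)$ |
| $F_g$ | $v_g/\omega_g^2$ | $-v_g/\omega_g$ | $\min(y_g,1)$ |
| $V_{i'l'}$ | $(y_{i'l'}-[y_{i'l'}])/\omega_{i'l'}^2$ | $-(y_{i'l'}-[y_{i'l'}])/\omega_{i'l'}$ | $[y_{i'l'}]$ |

In case (iii) we have $v=0$, because $c_0=a_{L+1}=-\mathbf 1$. So in both cases $b^0$ is supported on $C$. The last column is a subgradient of the $\ell_1$-norm at $b^0$.

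The scaled residual of $b^0$ differs from $\theta^0$ only by two terms.

- The parts of the gates along the clocks and the $\pi_{l'}$ contribute a vector of norm $O(H^{-2})\|v\|=O(1/H)$.
- The parts of at most two decoys along the $f_g$ contribute a vector of norm $O(1/H)$.

Thus $b^0$ solves the problem exactly when the scaled response is changed by a vector of norm $O(1/H)$. The Lasso residual is the projection of the response on to a convex set, so both the residual and the fit are 1-Lipschitz in the response. The true solution and $b^0$ each have at most $2s$ non-zero entries, so Lemma 7 gives $\|b-b^0\|=O(1/H)$. Consequently $V_{i'l'}$ has $u=y_{i'l'}+o(1)$.

This proves (iii) and the first part of (iv). At time $t_i$,

$$v_g=\epsilon(a_{ig}+c_{lg})_+=\tfrac\epsilon2(1+a_{ig})(1+c_{lg}),$$

so (S2) gives $y_{il}=2+o(1)$. ∎

**Proof of Theorem 1.** The decoys have sign factor 1 and involve only the $f_g$ and $f_{il}$. They are therefore uncorrelated with all signal main effects, as are the remaining noise variables. Together with Lemma 7 and the ranges of $n$, $p$ and $\sigma$, this verifies A1–A5.

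We work on the event in Lemma 7. Since $\beta_{\min}=\|\beta^*_{S_2^*}\|=1$, conditions B1–B3 hold on this event, which proves (i).

Fix any $C\supseteq C_1$ and $t\le2$, and mark sample quantities with hats. Lemma 4 gives $\|w\|_1\le9s$, so

$$\hat q-q=(\hat\Sigma-I)(\hat w-w)+x,\qquad \|x\|_\infty=O(s^{-2}).$$

Applying (2) on the support of $\hat w-w$ gives $\|\hat w-w\|\le\delta\|\hat w-w\|+O(s^{-3/2})$. Hence

$$\|\hat u-u\|_\infty=O(s^{-3/2})=o(1/N).$$

By Lemmas 4 and 8, every sample path therefore has the following properties up to time 2.

- All variables with coefficient $\beta_0$ are active from time $t_1<1/4$ onwards.
- No trigger is active up to time $1/4$, and all triggers are active from time $3/4$.
- From time $1/4$, the values of $\hat u$ for the triggers are positive and strictly decreasing in $l$.
- Variables 1 and 2 are inactive up to time $3/4$ and active at time 2.

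In particular, the switches among the candidates always form an initial segment $W_1,\dots,W_l$.

On $P_1$ there are no switches. By Lemma 8(i) and (iii), no noise variable is active up to time 2. At that time all signal main effects are active; for the clocks this follows from the table above. This proves (ii).

In the forward variant, a switch can be a candidate only at times $t\ge1/4$. So Lemma 8(iii) applies at every state it visits. Variables 1 and 2 have entered by time 2, which proves (iii).

Now consider Backtracking. The first path stops by time $t_1$. Each later path stops as soon as a main effect outside $A$ enters. By the properties above, the triggers join $A$ at distinct steps and in order. They do so after $\xi_1$, $\xi_2$ and all $\xi_2F_g$, and before variables 1 and 2.

Fix $1\le l\le N$. Consider the path on which trigger $l+1$ joins $A$ or, if $l=N$, the path on which the first of variables 1 and 2 joins. Its candidates include all gates and exactly the switches $W_1,\dots,W_l$. It runs at least until time $1/4$. By Lemma 8(iv), $V_{il}$ is active on it at time $t_i$ for each $i\le L$. Hence all $NL$ decoys belong to $A_{k^*}$.

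By Lemma 8(iii) and (iv), no step adds more than two decoys. Since $H^{16}\sim(\log s)^{96}$, for large $s$ we conclude that

$$k^*\ge\tfrac12NL\ge\tfrac12N^2(\ell/s)^{2/3}\ge s^{4/3}\ell^{2/3}/(\log s)^{100}.\qquad∎$$
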